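# Testing for Global Covariate Effects with an Unknown Link: Sharp Rates for Brownian Covariates in Interaction Event Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction events on a dynamic network are often modelled by counting processes that share a baseline intensity. An existing test asks whether this baseline is a given parametric function of $d$ global covariates. We ask whether it is *any* function of them with Hölder smoothness $\gamma$. The observation period is fixed and the number of edges is of order $N\to\infty$. Inference is conditional on one covariate path, drawn from a law that is absolutely continuous with respect to Wiener measure. We show that $C^1$ time trends are identified up to constants if and only if $d\le4$ or $\gamma\ge2(d-4)/(d-2)$. For $d\ge7$, every Lipschitz trend is exactly a continuously differentiable function of the covariates. In all identified cases we find the minimax rate for detecting a small multiple of a fixed $C^1$ trend, including logarithmic factors. For Lipschitz links and $d=1,\dots,6$ the rates are
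$$N^{-1/2},\quad N^{-1/2}(\log N)^{1/2},\quad N^{-1/3},\quad N^{-1/4}(\log N)^{3/4},\quad N^{-1/12},\quad(\log N)^{-1/2}.$$
The optimal test requires known smoothness bounds, a stable network size and a $\sqrt N$-consistent estimator of the local effects, but no weak dependence and no sample splitting. The lower bounds assume that the evolution of the network carries no additional information about the baseline.

## 1 Introduction

Interaction data record which pairs of actors in a network interact, and when. Following Butts (2008), Perry and Wolfe (2013) and Kreiss, Mammen and Polonik (2019), one describes the interactions of a pair $(i,j)$ by a counting process with intensity
$$\lambda_{n,ij}(t)=C_{n,ij}(t)\,\alpha_0(t)\,\Psi(X_{n,ij}(t);\beta_0).\tag{1.1}$$
Here $C_{n,ij}$ indicates an edge, $X_{n,ij}$ collects local covariates, and the baseline $\alpha_0$ is common to all pairs.

Kreiss, Mammen and Polonik (2021), henceforth KMP, ask whether $\alpha_0$ is explained by global covariates $Z(t)\in\mathbb R^d$, such as the weather. They test the hypothesis $\alpha_0(t)=\alpha(Z(t);\theta_0)$ for a known link $\alpha$, and they reject it for a bike-sharing network. Such a rejection has two possible causes: the link is wrong, or something other than $Z$ drives the baseline. To isolate the second cause one would like to test
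$$\alpha_0(t)=g(Z(t))\ \text{ for some smooth }g\qquad\text{against}\qquad\alpha_0(t)=g(Z(t))+c_n\Delta(t),\tag{1.2}$$
where $\Delta$ is an unexplained time trend.

It is not clear that this can be done. However large the network becomes, only one path of $Z$ is observed. If this path is a smooth embedded curve, every smooth function of time is a smooth function of $Z$, and the hypothesis has no content. We study the basic model of a rough path, namely Brownian motion, possibly with drift. As in KMP, the path is treated as given, so that a test must hold its level conditionally on it.

For links of Hölder smoothness $\gamma$ we obtain two results. Theorem 3.1 shows that $C^1$ trends are identified up to constants precisely when $d\le4$ or $\gamma\ge2(d-4)/(d-2)$. Theorem 3.2 gives the order of the smallest detectable $c_n$ for every such pair $(d,\gamma)$. It concerns fixed $C^1$ directions $\Delta$, a known Hölder ball, and networks that satisfy the conditions of Section 3.2. There are three polynomial regimes, separated by cases with logarithmic factors. Apart from bounds on its size, the network plays no role in the answer, which is determined by how closely $Z$ returns to its own past.

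Several lines of work are related. Lembo, Juozaitienė, Vinciotti and Wit (2024) estimate smooth effects of global covariates by a time-shifted partial likelihood. The closest theory that we know of concerns spatial confounding, where a covariate effect is separated from an unmeasured field by comparing their roughness (Paciorek, 2010). Datta and Stein (2025) characterize when a linear effect can be estimated on a fixed domain, and they estimate it by local differencing. Huang (2026) extends the identification frontier to nonlinear effects and to counts. In our problem the roughness of the covariates and of the trend is the same for all $d$, and yet identification fails when $d$ is large and $\gamma<2$. In econometrics, Wang and Phillips (2012) use self-intersection local time to test a parametric link for one integrated regressor. Phillips (1998) shows that a trend can be approximated by linear regression on a growing number of independent Wiener processes. By Theorem 3.1, seven of them give an exact fit if a $C^1$ link is allowed. We are not aware of earlier results on the threshold or the rates for (1.2) with multivariate Brownian covariates.

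Our proofs use several classical ideas. The test removes a nuisance function by differencing observations with close covariates (e.g. Yatchew, 1997), and its critical value contains a worst-case bias (Donoho, 1994; Armstrong and Kolesár, 2018). Brownian motion has double points exactly for $d\le3$ (Dvoretzky, Erdős and Kakutani, 1950), and the near-intersection estimates that we need go back to Lawler (1982) and Aizenman (1985). The least favourable links are of the type discovered by Whitney (1935), which are non-constant on an arc of critical points; see also Norton (1989). What is new is a statistic built from returns of the path, together with a path-dependent interpolation showing that no test does better.

Section 2 specifies the model and the test. Section 3 contains the results, the assumptions and the main steps of the proofs. Section 4 considers periodic covariates, as they occur in the bike-sharing example, and Section 5 concludes. The remaining proofs are in the Supplement.

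## 2 Model Specification and Test Strategy

We observe a network on $n$ vertices during $[0,1]$. The numbers of interactions $N_{n,ij}$ form a multivariate counting process with intensity (1.1), where $C_{n,ij}$ and $X_{n,ij}$ are predictable. The function $\Psi$ is known, while $\beta_0$ and $\alpha_0$ are not. Summing over all pairs, put
$$N_n:=\sum_{i,j}N_{n,ij},\qquad\overline\Psi_n(t;\beta):=\sum_{i,j}C_{n,ij}(t)\Psi(X_{n,ij}(t);\beta).$$
The deterministic sequence $N=N(n)\to\infty$ gives the order of $\overline\Psi_n$, that is, the effective number of edges.

The global covariates form a known continuous path $Z:[0,1]\to\mathbb R^d$. We write $\mathbb P_{\alpha_0}$ and $\mathbb E_{\alpha_0}$ for probabilities and expectations given this path. A law $Q$ on paths serves only to say which paths are typical.

Let $\gamma>0$ and $\ell:=\lceil\gamma\rceil-1$. For $g:\mathbb R^d\to\mathbb R$, let $\|g\|_\gamma$ be the maximum of the sup-norms of all partial derivatives of order at most $\ell$ and the $(\gamma-\ell)$-Hölder constants of those of order $\ell$. For a given $L>1$ the hypothesis is
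$$H_0:\ \alpha_0=g\circ Z\ \text{ for some }g\in\mathcal G:=\{g:\|g\|_\gamma\le L,\ g\ge1/L\}.$$
Let $\mathcal D$ be a non-empty compact subset of $C^1[0,1]$ that contains no constant function. It may consist of a single trend. For a positive sequence $c_n\to0$, the risk of a test $\varphi$ is
$$R_n(\varphi,Z):=\sup_{g\in\mathcal G}\mathbb E_{g\circ Z}\,\varphi+\sup_{g\in\mathcal G,\,\Delta\in\mathcal D}\mathbb E_{g\circ Z+c_n\Delta}(1-\varphi).$$
For functions of time, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the Lebesgue norms on $[0,1]$ and $\operatorname{Lip}$ is the Lipschitz constant. Constants $c,C>0$ depend only on $d,\gamma,L$ and the constants in the assumptions.

The test compares the event rates in two short blocks of time during which $Z$ is at almost the same place. Fix a bandwidth $h$ and a lag $\delta\le1/4$ with $m:=\delta/h\ge2$. For integers $0\le a<\lfloor1/h\rfloor$ let
$$I_a:=[ah,(a+1)h),\qquad W_a(s):=\frac{Z(ah+sh)-Z(ah)}{\sqrt h},\qquad\Gamma_a:=\int_0^1v(W_a(s))v(W_a(s))'\,ds,$$
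where $v(x)$ is the vector of all monomials of degree at most $\ell$. Block $a$ is *regular* if $\sup_{s\le1}|W_a(s)|\le1$ and all eigenvalues of $\Gamma_a$ are at least $\lambda_0$. We fix $\lambda_0=\lambda_0(d,\gamma)>0$ such that this has probability $\pi_0>0$ for Brownian motion (Lemma 6.2). For a regular block and $x\in\mathbb R^d$, the local polynomial weight
$$w_a^x(t):=\frac{\mathbb 1(t\in I_a)}{h}\,v\Big(\frac{x-Z(ah)}{\sqrt h}\Big)'\,\Gamma_a^{-1}\,v\Big(\frac{Z(t)-Z(ah)}{\sqrt h}\Big)$$
satisfies $\int w_a^x(t)p(Z(t))\,dt=p(x)$ for all polynomials $p$ of degree at most $\ell$.

A pair of blocks $(a,b)$ is *admissible* if $m\le b-a\le2m$. An admissible pair is a *match* if both blocks are regular and
$$|Z(bh)-Z((a+1)h)|\le\sqrt h.$$
For a match, let $\psi_{ab}:=w_b^x-w_a^x$ with $x:=Z(bh)$. On both blocks we have $|Z(t)-x|\le3\sqrt h$. The definition of regularity, Taylor's formula at $x$ and $\int w_a^x=\int w_b^x=1$ give, for every continuous path and every Lipschitz function $f$,
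$$|\psi_{ab}|\le Ch^{-1}\mathbb 1_{I_a\cup I_b},\tag{2.1}$$
$$\Big|\int\psi_{ab}(t)g(Z(t))\,dt\Big|\le d^\ell\|g\|_\gamma(9h)^{\gamma/2}\|\psi_{ab}\|_1,\tag{2.2}$$
$$\Big|\int\psi_{ab}(t)f(t)\,dt-\big(f(bh)-f(ah)\big)\Big|\le Ch\operatorname{Lip}(f).\tag{2.3}$$
Thus a match nearly removes the link and retains an increment of the trend.

We use $K\ge1$ scales $(h_k,\delta_k)$ with $\delta_{k+1}\le\delta_k/8$. Let $m_k:=\delta_k/h_k$, and let $\mathcal M_k$ be the set of matches at scale $k$, with weights $\psi_{ab}^k$. For $u\in[0,1]$ put
$$\psi_u:=\frac1K\sum_{k=1}^Km_k^{d/2-2}\sum_{(a,b)\in\mathcal M_k,\ ah_k\le u}\psi^k_{ab},\qquad\overline\psi:=\frac1K\sum_{k=1}^Km_k^{d/2-2}\sum_{(a,b)\in\mathcal M_k}|\psi^k_{ab}|.$$
Given an estimator $\tilde\beta_n$, we integrate $\psi_u$ against the Nelson–Aalen estimator:
$$\hat S_n(u):=\int_0^1\frac{\psi_u(t)}{\overline\Psi_n(t;\tilde\beta_n)}\,dN_n(t),\qquad T_n:=\int_0^1\hat S_n(u)^2\,du.$$
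The process $\hat S_n$ estimates $S_n\alpha_0$, where $S_nf(u):=\int\psi_u(t)f(t)\,dt$. By (2.2),
$$\|S_n(g\circ Z)\|_2\le\frac{\|g\|_\gamma}{L}B_n,\qquad B_n:=\frac{d^\ell L}{K}\sum_{k=1}^Km_k^{d/2-2}(9h_k)^{\gamma/2}\sum_{(a,b)\in\mathcal M_k}\|\psi^k_{ab}\|_1.\tag{2.4}$$
With $\sigma_n:=\|\overline\psi\|_2$ and a slowly growing sequence $A_n$, the test is
$$\varphi_n:=\mathbb 1\Big(\sqrt{T_n}>B_n+A_n\sigma_nN^{-1/2}\Big).$$
The critical value is computed from the observed path and does not involve $Q$.

## 3 Main Results

The assumptions named in the theorems are stated and discussed in Section 3.2.

### 3.1 Identification and Detection Rates

Define two critical degrees of smoothness,
$$\gamma_d:=\frac{2(d-4)}{d-2}\quad(d\ge5),\qquad\gamma_d^*:=\frac{2(d-2)}{d-6}\quad(d\ge7),$$
with $\gamma_d:=0$ for $d\le4$ and $\gamma_d^*:=\infty$ for $d\le6$. Note that $\gamma_d<2<\gamma_d^*$.

**Theorem 3.1.** *Suppose that (WP) holds. For $Q$-almost every path $Z$ the following is true.*

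*(a) If $\gamma<\gamma_d$, then every Lipschitz function on $[0,1]$ equals $g\circ Z$ for some $g$ with $\|g\|_\gamma<\infty$.*

*(b) If $\gamma\ge\gamma_d$, then every function in $C^1[0,1]$ that equals $g\circ Z$ for some $g$ with $\|g\|_\gamma<\infty$ is constant.*

In case (a) the alternative $1+c_n\Delta$ satisfies $H_0$ for large $n$, so every test has risk at least one. In case (b) we define the rate $\rho_N$ and the lags of the test by the table below. Here $A_n\to\infty$ with $A_n\le\log\log N$, and $\bar\rho:=A_n\rho_N$. The bandwidths are always $h_k:=(\bar\rho\,\delta_k)^{2/\gamma}$.

| Case | Rate $\rho_N$ | Lags $\delta_k$ |
|---|---|---|
| $d=1$ | $N^{-1/2}$ | $1/A_n$ |
| $d=2$ | $N^{-1/2}(\log N)^{1/2}$ | $1/A_n$ |
| $d=3$ | $N^{-\gamma/(2\gamma+1)}$ | $1/A_n$ |
| $d=4$ | $(N\log N)^{-\gamma/(2\gamma+2)}\log N$ | $1/(A_n\log N)$ |
| $d\ge5,\ \gamma=\gamma_d$ | $(\log N)^{-2/(d-2)}$ | all powers of $1/8$ in $[N^{-1/10},N^{-1/20}]$ |
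| $d\ge5,\ \gamma_d<\gamma<\gamma_d^*$ | $N^{-(\gamma-\gamma_d)/(2\gamma+2)}$ | $N^{-\gamma_d/(2\gamma+2)}/A_n$ |
| $d\ge7,\ \gamma=\gamma_d^*$ | $(N\log N)^{-(\gamma-2)/(2\gamma)}$ | all powers of $1/8$ in $[\bar\rho^{\theta_2},\bar\rho^{\theta_1}]$ |
| $d\ge7,\ \gamma>\gamma_d^*$ | $N^{-(\gamma-2)/(2\gamma)}$ | $A_n\bar\rho^{\,2/(\gamma-2)}$ |

In the seventh row, $\theta_1$ and $\theta_2$ are any fixed numbers with $\gamma_d/(\gamma-\gamma_d)<\theta_1<\theta_2<2/(\gamma-2)$.

**Theorem 3.2.** *Let $\gamma\ge\gamma_d$, and suppose that (WP), (NS) and (C) hold.*

*(a) Assume (P). Let $\omega_n\to\infty$ and put $A_n:=\min(\omega_n^{1/(d+2)},\log\log N)$. Then $\sup_{g\in\mathcal G}\mathbb E_{g\circ Z}\varphi_n\to0$ uniformly over all continuous paths. If $c_n\ge\omega_n\rho_N$, then for every $\mathcal D$ as in Section 2,*
$$R_n(\varphi_n,Z)\to0\quad\text{in }Q\text{-probability}.$$

*(b) Assume (NI). If $c_n/\rho_N\to0$, then for every $\mathcal D$ as in Section 2,*
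$$\inf_\varphi R_n(\varphi,Z)\to1\quad\text{in }Q\text{-probability},$$
*even if the tests $\varphi$ may use $\beta_0$ and $\mathcal D$.*

Where measurability in $Z$ is in doubt, we mean outer probability.

**Remark 3.3.** The lags show where the information lies. For $d\le3$ the path has double points, and the test compares visits to the same place at distant times. For $d\ge4$ and $\gamma<\gamma_d^*$ it relies on rare loops that almost close. For $\gamma>\gamma_d^*$ it compares nearby blocks, in the spirit of local differencing, and the rate no longer depends on $d$. At $\gamma_d$ and $\gamma_d^*$, of order $\log N$ scales contribute equally.

**Remark 3.4.** If $d\ge7$, then $\gamma_d>1$. The proof of Theorem 3.1(a) then yields $g\in C^1(\mathbb R^d)$ with $g(Z(t))=t$ and $\nabla g(Z(t))=0$ for all $t$. This does not contradict Itô's formula, since $g$ depends on the whole path. The links used for Theorem 3.2(b) also depend on the path. They are legitimate members of $H_0$ because the level is required conditionally on $Z$. We make no claim about tests whose level holds only on average over $Z$.

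**Remark 3.5.** KMP consider alternatives $c_n\Delta_n$, where the $\Delta_n$ and their derivatives are uniformly bounded. The proof of Theorem 3.2(a) also covers every deterministic sequence of this kind with $\liminf\|\Delta_n-\Delta_n(0)\|_2>0$. Their scale is $c_n=(N\sqrt h)^{-1/2}$, with $\sqrt h\log n\to0$ and $N=O(n^2)$. For $d\le2$ this is of larger order than $\rho_N$. So for one or two Brownian covariates these alternatives can be detected consistently without a parametric link.

### 3.2 Assumptions

**Assumption (WP):** (Wiener Path) *Under $Q$, the law of $Z-Z(0)$ is absolutely continuous with respect to $d$-dimensional Wiener measure.*

This covers Brownian motion with any adapted, almost surely square integrable drift (Liptser and Shiryaev, 2001, Chapter 7). An example is an Ornstein–Uhlenbeck process around a smooth seasonal mean. A constant invertible diffusion matrix can be removed by a linear change of the covariates.

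Below, "uniformly" refers to all continuous paths and all continuous baselines with values in $[1/(2L),2L]$. For large $n$ this includes every baseline that appears in $R_n$.

**Assumption (NS):** (Network Size) *There are $0<c_0\le C_0$ such that, uniformly,*
$$\mathbb P_{\alpha_0}\Big(\inf_t\overline\Psi_n(t;\beta_0)\ge c_0N\Big)\to1\quad\text{and}\quad\sup_t\mathbb E_{\alpha_0}\overline\Psi_n(t;\beta_0)\le C_0N.$$

We do not require exchangeability, a law of large numbers or a restriction on hubs. The network may be sparse and may react to past events.

**Assumption (C):** (Continuity) *$\Psi$ is positive, $\Psi(\cdot;\beta_0)$ is bounded, and $|\log\Psi(x;\beta)-\log\Psi(x;\beta_0)|\le L_\Psi|\beta-\beta_0|$ for all $x$ and $\beta$.*

This holds in a Cox model with bounded local covariates.

**Assumption (P):** (Parametric Estimation) *$\sqrt N(\tilde\beta_n-\beta_0)$ is uniformly bounded in probability.*

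KMP assume the same rate for the partial likelihood estimator, computed from an independent sample. Here $\tilde\beta_n$ may be computed from the same data as the test.

**Assumption (NI):** (Non-Informative Network) *Given $Z$, the filtration is generated by the interactions and by a random element $U_n$ that is known at time zero. The processes $C_{n,ij}$ and $X_{n,ij}$ are predictable functionals of these. Neither the functionals nor the law of $U_n$ depend on $\alpha_0$.*

This is used only for the lower bound. Some condition of this kind is necessary there, since otherwise the edges themselves could reveal $\alpha_0$.

### 3.3 Proof of Theorems 3.1 and 3.2

Almost sure statements, convergence in probability and boundedness in probability are preserved under an absolutely continuous change of measure. Our constructions are translation invariant. We may therefore assume that $Q$ is Wiener measure. The following three propositions are proved in the Supplement.

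**Proposition 3.6.** *Assume (NS), (C) and (P), and let $\xi_n:=\|\hat S_n-S_n\alpha_0\|_2$. Then $\mathbb P_{\alpha_0}(\xi_n>A_n\sigma_nN^{-1/2})\to0$ uniformly.*

**Proposition 3.7.** *Let $\gamma\ge\gamma_d$ and choose the scales as in Section 3.1. For large $n$ there are numbers $\chi_n\in[c,C]$ and $\eta_n\to0$, and random variables $\Lambda_n\ge0$ with $\mathbb E_Q\Lambda_n\le C$, such that the seminorm*
$$e_n(f):=\|S_nf-\chi_n(f-f(0))\|_2$$
*and the quantities $B_n,\sigma_n$ satisfy:*

*(i) $e_n(f)\le\Lambda_n\operatorname{Lip}(f)$ simultaneously for all Lipschitz $f$;*

*(ii) $\mathbb E_Qe_n(f)\le\eta_n\operatorname{Lip}(f)$ for every deterministic Lipschitz $f$;*

*(iii) $\mathbb E_QB_n\le CA_n\rho_N$ and $\mathbb E_Q\sigma_n^2\le CA_n^{2d}N\rho_N^2$.*

**Proposition 3.8.** *(a) If $\gamma<\gamma_d$, then almost surely there is $\rho>0$ such that $\rho|t-s|\le|Z(t)-Z(s)|^\gamma$ for all $s,t\in[0,1]$.*

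*(b) Let $\gamma\ge\gamma_d$, let $0<\rho=o(\rho_N)$, and let $f(0)=0$ and $\operatorname{Lip}(f)\le1$. Then there are functions $g_n$, depending on the path, with $\|g_n\|_\gamma\le C$ and $\|g_n\circ Z-\rho f\|_2=O_Q(N^{-1/2})$.*

*Proof of Theorem 3.1.* For (a), let $f$ be Lipschitz. By Proposition 3.8(a), the map $Z(t)\mapsto f(t)$ is well defined on the compact set $Z([0,1])$ and satisfies the condition of Whitney's extension theorem (Theorem 6.1). Its extension is the required $g$.

For (b), use the weights with $N=n$ and $A_n=\log\log n$; they depend only on the path. By Proposition 3.7 and a diagonal argument there is a subsequence along which, almost surely, $B_n\to0$ and $e_n(p)\to0$ for all polynomials $p$ with rational coefficients. By Fatou's lemma, $\Lambda:=\liminf\Lambda_n$ along this subsequence is almost surely finite. Fix a path with these properties, and suppose that $f=g\circ Z\in C^1[0,1]$. By (2.4),
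$$c\|f-f(0)\|_2\le\|S_nf\|_2+e_n(f)\le L^{-1}\|g\|_\gamma B_n+e_n(p)+\Lambda_n\operatorname{Lip}(f-p).$$
Hence $c\|f-f(0)\|_2\le\Lambda\operatorname{Lip}(f-p)$ for all such $p$. These polynomials are dense in $C^1[0,1]$, so $f$ is constant. ∎

*Proof of Theorem 3.2(a).* Under $H_0$, (2.4) gives $\sqrt{T_n}\le B_n+\xi_n$. The statement about the level follows from Proposition 3.6.

Cover $\mathcal D$ by finitely many $C^1$-balls of radius $\varepsilon$. Parts (i) and (ii) of Proposition 3.7 give $\limsup_n\mathbb E_Q\sup_{\mathcal D}e_n\le C\varepsilon$. Therefore $\sup_{\mathcal D}e_n=o_Q(1)$. By compactness, $s_0:=\inf_{\mathcal D}\|\Delta-\Delta(0)\|_2>0$. Under every alternative,
$$\sqrt{T_n}\ge c_n\Big(cs_0-\sup_{\mathcal D}e_n\Big)-B_n-\xi_n.$$
By part (iii),
$$B_n+A_n\sigma_nN^{-1/2}=O_Q(A_n^{d+1}\rho_N)=o_Q(c_n).$$
So, on a set of paths whose probability tends to one, the test rejects under every alternative whenever $\xi_n\le A_n\sigma_nN^{-1/2}$. Proposition 3.6 completes the proof. For Remark 3.5, apply (ii) directly to $\Delta_n$. ∎

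*Proof of Theorem 3.2(b).* Fix $\Delta\in\mathcal D$ and put
$$f:=\frac{\Delta-\Delta(0)}{\operatorname{Lip}(\Delta)},\qquad\rho:=\sqrt{c_n\rho_N}=o(\rho_N),\qquad\varepsilon_n:=\frac{c_n\operatorname{Lip}(\Delta)}{\rho}\to0.$$
Take $g_n$ from Proposition 3.8(b). The link $\tilde g_n:=1+c_n\Delta(0)+\varepsilon_ng_n$ belongs to $\mathcal G$ for large $n$. The null baseline $\tilde\alpha:=\tilde g_n\circ Z$ and the alternative $\alpha:=1+c_n\Delta$ satisfy
$$\|\alpha-\tilde\alpha\|_2=\varepsilon_n\|g_n\circ Z-\rho f\|_2=o_Q(N^{-1/2}).$$
By formula (6.1) below, the inequality $\log x\le x-1$ and (NS),
$$\mathrm{KL}(\mathbb P_\alpha,\mathbb P_{\tilde\alpha})\le C_0N\int_0^1\frac{(\alpha-\tilde\alpha)^2}{\tilde\alpha}\,dt=o_Q(1).$$
Pinsker's inequality gives $\inf_\varphi R_n(\varphi,Z)\ge1-o_Q(1)$. The test $\varphi=0$ has risk one. ∎

## 4 Periodic Covariates

In the bike-sharing example of KMP, the global covariates include two weather variables and the time of day. With two Brownian covariates alone, Theorem 3.2 gives an almost parametric rate. This changes completely if the link may also depend freely on a clock of period $P\in(0,1)$.

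**Proposition 4.1.** *Assume (WP) and $d\ge2$, and let $\zeta(t):=(\cos(2\pi t/P),\sin(2\pi t/P),Z(t))$. Almost surely there is a compactly supported $G\in C^\infty(\mathbb R^{d+2})$ with $G(\zeta(t))=t$ for all $t\in[0,1]$.*

*Proof.* We may take $Z$ to be a Brownian motion on $[0,\infty)$. Fix $a\ge0$ and an integer $k\ge1$. For $t\in[a,a+P/2]$,
$$Z(t+kP)-Z(t)=\big[Z(a+kP)-Z(a+P/2)\big]+\big[Z(a+P/2)-Z(a)\big]+V(t),$$
where $V(t):=[Z(t+kP)-Z(a+kP)]-[Z(t)-Z(a)]$. The process $V$ is a multiple of a Brownian motion, so its range is a Lebesgue null set. The first bracket has a density and is independent of the other two terms. Hence the left side almost surely has no zero. A finite union over $a$ and $k$ shows that $\zeta$ is injective on $[0,1]$.

By compactness, each $\zeta(t_0)$ then has a neighbourhood that is visited only at times within $P/4$ of $t_0$. If the neighbourhood is small enough, a branch of the polar angle of the first two coordinates, multiplied by $P/(2\pi)$, is smooth on it and maps $\zeta(t)$ to $t$. A smooth partition of unity combines finitely many of these functions into $G$. ∎

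Thus every smooth trend is a smooth function of the clock and two diffusive weather variables. This is an idealization of the example, since KMP use hourly weather data. Within it, no degree of smoothness identifies the trend. One must restrict how clock and weather interact, as KMP do through their parametric model.

## 5 Conclusion

We have determined when the statement that global covariates explain the baseline can be tested without a parametric link, for Brownian covariates and conditionally on their path. Where it can be tested, a statistic based on returns of the path detects fixed smooth trends at the optimal rate, without weak dependence conditions on the network.

The results are asymptotic, and we have not studied the finite-sample behaviour of the test. We have also not treated unknown $\gamma$ and $L$, increasingly oscillating trends, or covariates observed at discrete times. In view of Section 4, links with additive structure are a natural next case.

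# Supplement

## 6 Proofs

### 6.1 Prerequisites

The following is Theorem 4 in Chapter VI of Stein (1970), applied with all prescribed derivatives equal to zero.

**Theorem 6.1** (Whitney). *Let $F\subset\mathbb R^d$ be closed. Let $f:F\to\mathbb R$ satisfy $|f(x)|\le M$ and $|f(x)-f(y)|\le M|x-y|^\gamma$ for $x,y\in F$. Then $f$ has an extension $g$ to $\mathbb R^d$ with $\|g\|_\gamma\le C(d,\gamma)M$ whose derivatives of orders $1,\dots,\ell$ vanish on $F$.*

By Taylor's formula, $|g(y)-g(x)|\le CM|y-x|^\gamma$ for $x\in F$ and $y\in\mathbb R^d$.

Under (NI) and (C), the likelihood formula of Jacod (1975) gives, for baselines bounded away from zero and infinity,
$$\mathrm{KL}(\mathbb P_\alpha,\mathbb P_{\tilde\alpha})=\mathbb E_\alpha\int_0^1\Big(\alpha\log\frac{\alpha}{\tilde\alpha}-\alpha+\tilde\alpha\Big)(t)\,\overline\Psi_n(t;\beta_0)\,dt.\tag{6.1}$$
Here the laws are those of $U_n$ and all interactions.

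We also use the maximal inequality of Doob ($\nu=1$) and Cairoli (1970) ($\nu=2$). If $\mathcal H^1,\dots,\mathcal H^\nu$ are independent filtrations and $J$ is square integrable, then
$$\mathbb E\sup_{s\in\mathbb Q_+^\nu}\mathbb E\big(J\mid\mathcal H^1_{s_1}\vee\dots\vee\mathcal H^\nu_{s_\nu}\big)^2\le4^\nu\,\mathbb EJ^2.\tag{6.2}$$

Finally, for integers $j$ and $m>0$ let
$$q_j(m):=\begin{cases}1,&j\le1,\\1/\log(e+m),&j=2,\\(1+m)^{1-j/2},&j\ge3.\end{cases}$$
Multiplying $m$ by a constant changes $q_j(m)$ by a bounded factor. For $m\ge2$,
$$\sum_{0\le r\le4m}(1+r)^{-d/2}\le\frac{Cm^{1-d/2}}{q_d(m)},\qquad\sum_{0\le r\le4m}(1+r)^{1-d/2}\le\frac{Cm^{2-d/2}}{q_{d-2}(m)}.\tag{6.3}$$

### 6.2 Details for the Proof of Theorems 3.1 and 3.2

*Proof of Proposition 3.6.* The path is fixed, so the weights are deterministic. If there is no match, then $\xi_n=0$. Otherwise let $Y:=\overline\Psi_n(\cdot;\beta_0)$ and $H:=\mathbb 1(Y\ge c_0N)/Y$, and let $M_n$ be the martingale of $N_n$. Fix $x>0$ and consider the event that $\inf_tY(t)\ge c_0N$ and $|\tilde\beta_n-\beta_0|\le xN^{-1/2}$. On this event, (C) gives $|Y(t)/\overline\Psi_n(t;\tilde\beta_n)-1|\le2L_\Psi xN^{-1/2}$ for large $n$. Since $|\psi_u|\le\overline\psi$, we obtain
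$$|\hat S_n(u)-S_n\alpha_0(u)|\le\Big|\int\psi_uH\,dM_n\Big|+\frac{2L_\Psi x}{\sqrt N}\int\overline\psi H\,dN_n.$$
The process $H$ is predictable and $\alpha_0\le2L$. Therefore
$$\mathbb E_{\alpha_0}\Big(\int\psi_uH\,dM_n\Big)^2\le\frac{2L\sigma_n^2}{c_0N},\qquad\mathbb E_{\alpha_0}\int\overline\psi H\,dN_n\le2L\sigma_n.$$
Integrate the first bound over $u$ and apply Markov's inequality. The probability that the above event occurs and $\xi_n>A_n\sigma_nN^{-1/2}$ is at most $CA_n^{-2}+CxA_n^{-1}$. Now let $n\to\infty$ and then $x\to\infty$, using (NS) and (P). ∎

*Proof of Proposition 3.7.* Define
$$V_n:=\frac1{K^2}\sum_k\frac1{\delta_k^2q_d(m_k)},\qquad F_n:=\frac1{K^2}\sum_k\frac{\delta_k}{q_{d-2}(m_k)}+\delta_1+\max_k\frac1{m_k}.\tag{6.4}$$
We prove (i), the bound on $B_n$, statement (ii) with $\eta_n=C\sqrt{F_n}$, and $\mathbb E_Q\sigma_n^2\le CV_n$. Lemma 6.5 then gives the proposition. We drop the index $k$ when only one scale is involved.

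*Probability of one match.* Let $E_{ab}$ be the event that the admissible pair $(a,b)$ is a match. It depends only on the increments of $Z$ in the *span* $[ah,(b+1)h]$, whose length is at most $3\delta$. The *gap* $J:=[(a+1)h,bh]$ has length in $[\delta/2,2\delta]$. The increments in the two blocks and in the gap are independent. With $l:=b-a$ it follows that
$$Q(E_{ab})=\pi_0^2\,Q\big(|Z(1)|\le(l-1)^{-1/2}\big)=:\pi_l\in[cm^{-d/2},Cm^{-d/2}].$$
There are at most $2m/h$ admissible pairs, so
$$\mathbb E_Q\big(m^{d/2-2}|\mathcal M|\big)\le C/\delta.\tag{6.5}$$
Together with (2.1), this gives $\mathbb E_QB_n\le C\max_kh_k^{\gamma/2}/\delta_k=C\bar\rho$. For any $\chi_n\le C$, (2.3) and (6.5) give (i) with
$$\Lambda_n:=C+\frac CK\sum_k\delta_km_k^{d/2-2}|\mathcal M_k|.$$

*Probability of two matches.* Let $E,E'$ be two such events, with gaps $J,J'$ and possibly different scales. Conditionally on the increments in $J'$, the increment over $J$ is Gaussian with covariance $|J\setminus J'|$ times the identity. Hence
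$$Q(E\cap E')\le C(m')^{-d/2}\min\big\{1,(h/|J\setminus J'|)^{d/2}\big\}.$$
If $\delta'\le\delta/8$, then $|J\setminus J'|\ge\delta/4$, and so
$$Q(E\cap E')\le C(mm')^{-d/2}.\tag{6.6}$$
Now suppose that the scales agree and the interiors of the spans meet. Then $r:=|a-a'|+|b-b'|\le4m$. If the gaps intersect, their symmetric difference has length $rh$. If they do not, $|J\setminus J'|\ge mh/2$. In both cases $|J\setminus J'|\ge rh/8$, after exchanging the two pairs if necessary. Therefore
$$Q(E\cap E')+Q(E)Q(E')\le Cm^{-d/2}(1+r)^{-d/2}.\tag{6.7}$$

*The bound on $\sigma_n$.* Let $G_k(t)$ be the number of matches at scale $k$ that use the block containing $t$. By (2.1),
$$\overline\psi(t)\le\frac CK\sum_k\frac{m_k^{d/2-1}}{\delta_k}G_k(t).$$
Count separately the matches in which this block comes first and those in which it comes second. In each count only one index varies, so (6.7) and (6.3) give $\mathbb E_QG_k(t)^2\le Cm_k^{2-d}/q_d(m_k)$. For $k\ne k'$, (6.6) gives $\mathbb E_QG_k(t)G_{k'}(t)\le C(m_km_{k'})^{1-d/2}$. Thus
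$$\mathbb E_Q\sigma_n^2\le CV_n+\frac C{K^2}\Big(\sum_k\frac1{\delta_k}\Big)^2\le CV_n,$$
because $\sum_k\delta_k^{-1}\le2\delta_K^{-1}$ and $q_d\le1$.

*The mean of the signal.* Let $f$ be deterministic with $\operatorname{Lip}(f)\le1$, and put
$$Y_k(u):=m_k^{d/2-2}\sum_{(a,b)\in\mathcal M_k,\ ah_k\le u}\big(f(bh_k)-f(ah_k)\big).$$
By (2.3) and (6.5),
$$\mathbb E_Q\Big\|S_nf-\frac1K\sum_kY_k\Big\|_2\le C\max_k\frac1{m_k}.\tag{6.8}$$
For fixed $l=b-a$, the index $a$ runs from $0$ to $a^*:=\min(\lfloor u/h\rfloor,\lfloor1/h\rfloor-1-l)\ge0$, and $|a^*h-u|\le3\delta$. The sum telescopes:
$$\sum_{a=0}^{a^*}\big(f((a+l)h)-f(ah)\big)=\sum_{r=0}^{l-1}\big(f((a^*+1+r)h)-f(rh)\big)=l\big(f(u)-f(0)+O(\delta)\big).$$
Consequently, uniformly in $u$,
$$\mathbb E_QY_k(u)=\chi^{(k)}\big(f(u)-f(0)\big)+O(\delta_k),\qquad\chi^{(k)}:=m_k^{d/2-2}\sum_{m_k\le l\le2m_k}l\pi_l\in[c,C].\tag{6.9}$$
We set $\chi_n:=K^{-1}\sum_k\chi^{(k)}$.

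*The variance of the signal.* Each indicator in $Y_k(u)$ has a coefficient of modulus at most $2\delta m^{d/2-2}$. Matches whose spans have disjoint interiors are independent. For a given pair, at most $4(1+r)$ pairs are at distance $r$. By (6.7) and (6.3),
$$\operatorname{Var}_QY_k(u)\le C\delta^2m^{d-4}\cdot\frac mh\cdot m^{-d/2}\cdot\frac{m^{2-d/2}}{q_{d-2}(m)}=\frac{C\delta}{q_{d-2}(m)}.$$
For $k'>k$, a span at scale $k$ meets at most $C\delta m'/h'$ spans at scale $k'$. By (6.6),
$$|\operatorname{Cov}_Q(Y_k(u),Y_{k'}(u))|\le C\Big(\delta m^{-2}\cdot\frac mh\Big)\Big(\delta'(m')^{-2}\cdot\frac{\delta m'}{h'}\Big)=C\delta_k.$$
Hence $\operatorname{Var}_Q(K^{-1}\sum_kY_k(u))\le CF_n$ for all $u$. Together with (6.8) and (6.9), this yields $\mathbb E_Qe_n(f)\le C\sqrt{F_n}$. ∎

*Proof of Proposition 3.8.* For $0<\rho\le1$ define
$$D_\rho(t):=\max\big\{|t-s|:\ s\in[0,1],\ |Z(t)-Z(s)|^\gamma\le\rho|t-s|\big\}.\tag{6.10}$$
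This is the longest lag at which the path comes too close to $Z(t)$ for a Whitney extension to reproduce a trend of slope $\rho$. For (a) we must show that $D_\rho\equiv0$ for some $\rho>0$. For (b), Lemma 6.4 with $\eta=N^{-1/2}$ reduces the claim to
$$\rho\|D_\rho\|_2=O_Q(N^{-1/2}).\tag{6.11}$$

Let $\delta$ range over $1/2,1/4,\dots$ and put $m(\delta):=\delta(\rho\delta)^{-2/\gamma}$. If $\delta<D_\rho(t)\le2\delta$, then $|Z(t)-Z(s)|\le(2\rho\delta)^{1/\gamma}$ for some $s$ with $\delta<|t-s|\le2\delta$. For fixed $t$, Brownian scaling and Lemma 6.3 with $\nu=1$, applied on both sides of $t$, give
$$Q(\delta<D_\rho(t)\le2\delta)\le Cq_d(m(\delta)).$$

To treat all $t$ at once, divide $[0,1]$ into intervals of length $\delta/4$. The times $s$ and $t$ lie in two intervals separated by a gap of length between $\delta/2$ and $2\delta$, and there are at most $C/\delta$ such pairs of intervals. For each pair, $\pm(Z(t)-Z(s))$ is the sum of the increment over the gap and two independent Brownian motions, which run outwards from the ends of the gap. Scaling and Lemma 6.3 with $\nu=2$ give
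$$Q(\delta<D_\rho(t)\le2\delta\text{ for some }t)\le C\delta^{-1}q_{d-2}(m(\delta)).\tag{6.12}$$

We use (6.12) for lags above a cut-off $\bar\delta$ and Markov's inequality for the others. This gives
$$Q\big(N\rho^2\|D_\rho\|_2^2>x\big)\le C\,\Sigma_1+\frac{CN}x\,\Sigma_2,\tag{6.13}$$
where
$$\Sigma_1:=\sum_{\delta>\bar\delta}\delta^{-1}q_{d-2}(m(\delta)),\qquad\Sigma_2:=\sum_{\delta\le\bar\delta}\rho^2\delta^2q_d(m(\delta)).$$
For $d\ge5$, the terms of $\Sigma_1$ are at most
$$\delta^{-1}m(\delta)^{2-d/2}=\rho^{(d-4)/\gamma}\delta^{-\tau},\qquad\tau:=\frac{d-2}2-\frac{d-4}\gamma.\tag{6.14}$$
For $d\ge3$, the terms of $\Sigma_2$ are at most
$$\rho^2\delta^2m(\delta)^{1-d/2}=\rho^{2+(d-2)/\gamma}\delta^{\kappa},\qquad\kappa:=\frac{d-2}\gamma-\frac{d-6}2.\tag{6.15}$$
The exponent $\tau$ has the sign of $\gamma-\gamma_d$, and $\kappa$ has the sign of $\gamma_d^*-\gamma$. This is the origin of the two critical values.

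If $\gamma<\gamma_d$, then $d\ge5$ and $\tau<0$. Summing (6.12) over all $\delta$ gives $Q(D_\rho\not\equiv0)\le C\rho^{(d-4)/\gamma}$. Letting $\rho\to0$ proves (a).

If $\gamma=\gamma_d$, take $\bar\delta=N^{-1/2}$. Then $N\Sigma_2\le C$, and $\Sigma_1\le C\rho^{(d-2)/2}\log N\to0$ because $\rho=o(\rho_N)$. This proves (6.11).

In the remaining cases we prove (6.11) for $\rho=\rho_N$, which suffices because $D_\rho$ increases with $\rho$. Let $M\ge1$ be a constant and let $N$ be large.

- **$d=1$.** The claim follows from $D_\rho\le1$.
- **$d=2$.** Take $\bar\delta=1$, so that $\Sigma_1=0$. For $\delta\ge\rho^{1/\gamma}$ we have $m(\delta)\ge\rho^{-1/\gamma}$. Hence $\Sigma_2\le C\rho^2\big(1/\log(1/\rho)+\rho^{2/\gamma}\big)\le C/N$.
- **$d=3$.** Take $\bar\delta=1$. By (6.15), $\Sigma_2\le C\rho^{2+1/\gamma}=C/N$.
- **$d=4$.** Take $\bar\delta=M/\log N$. For $\delta>\bar\delta$ we have $m(\delta)\ge\delta\rho^{-2/\gamma}\ge N^c$, so $\Sigma_1\le C/M$. By (6.15) with $\kappa=1+2/\gamma$, we get $\Sigma_2\le C\rho^{2+2/\gamma}\bar\delta^{\kappa}=CM^\kappa/N$.
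- **$d\ge5$ and $\gamma_d<\gamma<\gamma_d^*$.** Let $h:=N^{-1/(\gamma+1)}$ and $\delta_0:=h^{\gamma_d/2}$. Then $\rho\delta_0=h^{\gamma/2}$ and $m(\delta_0)=h^{-2/(d-2)}$. At $\delta_0$, therefore, (6.14) equals $1$ and (6.15) equals $1/N$. With $\bar\delta=M\delta_0$ we get $\Sigma_1\le CM^{-\tau}$ and $\Sigma_2\le CM^\kappa/N$.
- **$\gamma\ge\gamma_d^*$.** Take $\bar\delta=1$ and $\delta_0:=\rho^{2/(\gamma-2)}$, so that $m(\delta_0)=1$. Use $q_d\le1$ below $\delta_0$ and (6.15) above it. If $\kappa<0$, this gives $\Sigma_2\le C\rho^{2\gamma/(\gamma-2)}$. If $\kappa=0$, it gives $\Sigma_2\le C\rho^{2\gamma/(\gamma-2)}\log N$. In both cases $\Sigma_2\le C/N$.

In (6.13), let $N\to\infty$, then $x\to\infty$ and finally $M\to\infty$. This proves (6.11). ∎

### 6.3 Supporting Lemmas

**Lemma 6.2.** *For Brownian motion and sufficiently small $\lambda_0>0$, a block is regular with a positive probability that does not depend on $a$ or $h$.*

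**Lemma 6.3.** *Let $\nu\in\{1,2\}$. Let $\xi,W^1,\dots,W^\nu$ be independent, where $\xi$ has a density bounded by one and the $W^j$ are standard Brownian motions in $\mathbb R^d$. Put $X(s):=\xi+\sum_jW^j(s_j)$. Then, for all $\varepsilon>0$,*
$$\mathbb P\Big(\inf_{s\in[0,1]^\nu}|X(s)|\le\varepsilon\Big)\le Cq_{d+2-2\nu}(\varepsilon^{-2}).$$

**Lemma 6.4.** *Let $Z$ be any continuous path, $0<\rho\le1$ and $\eta>0$. Let $f(0)=0$ and $\operatorname{Lip}(f)\le1$. With $D_\rho$ as in (6.10), there is a function $g$ with $\|g\|_\gamma\le C$ and*
$$|g(Z(t))-\rho f(t)|\le C\max(\rho D_\rho(t),\eta)\quad\text{for all }t\in[0,1].$$

**Lemma 6.5.** *For the scales of Section 3.1, the quantities in (6.4) satisfy $F_n\to0$ and, for large $n$, $V_n\le CA_n^{2d}N\rho_N^2$. In particular, $\delta_1\le1/4$ and $m_k\ge2$ for large $n$.*

*Proof of Lemma 6.2.* Each $W_a$ is a standard Brownian motion $W$, which stays in the unit ball with positive probability. It therefore suffices to show that $\Gamma_a$ is almost surely invertible. Let $p$ be the length of $v$. If $\Gamma_a$ is singular, all vectors $v(W(s))$ lie in one hyperplane through the origin, and hence
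$$\det\big(v(W(1/p)),v(W(2/p)),\dots,v(W(1))\big)=0.$$
The monomials are linearly independent, so this determinant is a non-zero polynomial in $(W(1/p),\dots,W(1))$. That vector has a density, so the event has probability zero. ∎

*Proof of Lemma 6.3.* Estimates of this kind are classical. We include the short martingale argument, following the method in Khoshnevisan (2002). We may assume $\varepsilon\le1/2$. Write $|s|_1:=\sum_j|s_j|$ and put
$$J:=\int_{[0,2]^\nu}\mathbb 1(|X(s)|\le3\varepsilon)\,ds,\qquad\mu:=\int_{[0,1]^\nu}\min\big(1,\varepsilon^d|s|_1^{-d/2}\big)\,ds.$$
Direct integration shows that $\mu$ is of the order $\varepsilon^d/q_{d+2-2\nu}(\varepsilon^{-2})$.

The increment $X(s)-X(s')$ is centred Gaussian with covariance $|s-s'|_1$ times the identity, and it does not involve $\xi$. Conditioning on the Brownian motions gives
$$\mathbb P\big(|X(s)|\le3\varepsilon,\ |X(s')|\le3\varepsilon\big)\le C\varepsilon^d\,\mathbb P\big(|X(s)-X(s')|\le6\varepsilon\big).$$
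Hence $\mathbb EJ^2\le C\varepsilon^d\mu$.

Let $M_s$ be the conditional expectation of $J$ given $\xi$ and each $W^j$ up to time $s_j$. If $s\in[0,1]^\nu$ and $|X(s)|\le2\varepsilon$, independence of the increments gives
$$M_s\ge\int_{[0,1]^\nu}\mathbb P\big(|X(s+s')-X(s)|\le\varepsilon\big)\,ds'\ge c\mu.$$
On the event in the lemma, this happens for some rational $s$ by continuity. By (6.2), the probability of that event is at most $C\,\mathbb EJ^2/\mu^2\le C\varepsilon^d/\mu$. ∎

*Proof of Lemma 6.4.* Put $r(t):=\max(\rho D_\rho(t),\eta)^{1/\gamma}$. By the definition of $D_\rho$,
$$\rho|t-s|\le\max\big(r(t),|Z(t)-Z(s)|\big)^\gamma\quad\text{for all }s,t.\tag{6.16}$$
Start from $t_1:=0$ and, for as long as possible, choose a time $t_l$ such that $|Z(t_l)-Z(t_k)|>r(t_l)$ for all $k<l$. The points $Z(t_l)$ lie in a bounded set and are $\eta^{1/\gamma}$-separated, so the procedure stops.

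For $k<l$, (6.16) with $t=t_l$ gives
$$|\rho f(t_l)-\rho f(t_k)|\le|Z(t_l)-Z(t_k)|^\gamma.$$
Moreover $|\rho f|\le1$. Theorem 6.1 with $F=\{Z(t_1),Z(t_2),\dots\}$ provides $g$ with $\|g\|_\gamma\le C$ and $|g(y)-\rho f(t_k)|\le C|y-Z(t_k)|^\gamma$ for all $y$ and $k$.

Now let $t$ be arbitrary. Since the procedure has stopped, $|Z(t)-Z(t_k)|\le r(t)$ for some $k$. Using (6.16) again,
$$|g(Z(t))-\rho f(t)|\le Cr(t)^\gamma+\rho|t-t_k|\le(C+1)r(t)^\gamma.\qquad∎$$

*Proof of Lemma 6.5.* Write $A=A_n\le\log\log N$. Note that $m_k=m(\delta_k)$ in the notation of Section 6.2 with $\rho=\bar\rho$, so the identities (6.14) and (6.15) apply. In every case $\delta_1\to0$.

- **$d\le3$.** Here $h=\rho_N^{2/\gamma}$ and $m=1/(Ah)\to\infty$. Thus $F_n=2/A+1/m$ and $V_n\le A^2/q_d(1/h)\le CA^2N\rho_N^2$.
- **$d=4$.** Here $h=(N\log N)^{-1/(\gamma+1)}$ and $m\to\infty$. We have $\delta/q_2(m)\le C/A$ and $V_n\le C/(h\delta)=CAN\rho_N^2$.
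- **$\gamma=\gamma_d$.** Here $K\ge c\log N$, and $\min_km_k\to\infty$ because $\gamma<2$. By (6.14) with $\tau=0$,
$$\frac{\delta_k}{q_{d-2}(m_k)}\le C\bar\rho^{\,-(d-2)/2}=CA^{1-d/2}\log N.$$
So the first term of $F_n$ is at most $CA^{1-d/2}$. Since $\kappa=3+2/(d-4)\le5$, (6.15) gives $V_n\le C\bar\rho^{\,-(d-2)/\gamma}N^{1/2}=o(N\rho_N^2)$.
- **$d\ge5$ and $\gamma_d<\gamma<\gamma_d^*$.** Here $h=N^{-1/(\gamma+1)}$ and $m=h^{-2/(d-2)}/A\to\infty$. We get $\delta/q_{d-2}(m)\le CA^{1-d/2}$ and $V_n\le CA^2h^{-\gamma_d-1}=CA^2N\rho_N^2$.
- **$\gamma=\gamma_d^*$.** Again $K\ge c\log N$. The condition on $\theta_2$ gives $\min_km_k\ge\bar\rho^{\,(\theta_2(\gamma-2)-2)/\gamma}\to\infty$. Since $(d-4)/(\gamma\tau)=\gamma_d/(\gamma-\gamma_d)<\theta_1$, (6.14) gives
$$\max_k\frac{\delta_k}{q_{d-2}(m_k)}\le C\bar\rho^{\,\tau\theta_1-(d-4)/\gamma}\to0.$$
Here $\kappa=0$ and $(d-2)/\gamma=4/(\gamma-2)$. Hence (6.15) gives $V_n\le CK^{-1}\rho_N^{-4/(\gamma-2)}\le CN\rho_N^2$.
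- **$\gamma>\gamma_d^*$.** Here $m=A^{1-2/\gamma}\to\infty$. Thus $\delta/q_{d-2}(m)\le C\delta A^{d/2}\to0$ and $V_n\le CA^{d/2}\rho_N^{-4/(\gamma-2)}=CA^{d/2}N\rho_N^2$. ∎

## References

Aizenman, M. (1985). The intersection of Brownian paths as a case study of a renormalization group method for quantum field theory. *Comm. Math. Phys.* 97, 91–110.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Butts, C. T. (2008). A relational event framework for social action. *Sociological Methodology* 38, 155–200.

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1–27.

Datta, A. and M. L. Stein (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

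Dvoretzky, A., P. Erdős and S. Kakutani (1950). Double points of paths of Brownian motion in $n$-space. *Acta Sci. Math. (Szeged)* 12, 75–81.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Jacod, J. (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* 31, 235–253.

Khoshnevisan, D. (2002). *Multiparameter Processes*. Springer.

Kreiss, A., E. Mammen and W. Polonik (2019). Nonparametric inference for continuous-time event counting and link-based dynamic network models. *Electron. J. Stat.* 13, 2764–2829.

Kreiss, A., E. Mammen and W. Polonik (2021). Testing for global covariate effects in dynamic interaction event networks. arXiv:2103.14668.

Lawler, G. F. (1982). The probability of intersection of independent random walks in four dimensions. *Comm. Math. Phys.* 86, 539–554.

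Lembo, M., R. Juozaitienė, V. Vinciotti and E. C. Wit (2024). Relational event models with global covariates. arXiv:2406.09055.

Liptser, R. S. and A. N. Shiryaev (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

Norton, A. (1989). Functions not constant on fractal quasi-arcs of critical points. *Proc. Amer. Math. Soc.* 106, 397–405.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25, 107–125.

Perry, P. O. and P. J. Wolfe (2013). Point process modelling for directed interaction networks. *J. R. Stat. Soc. B* 75, 821–849.

Phillips, P. C. B. (1998). New tools for understanding spurious regressions. *Econometrica* 66, 1299–1325.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Wang, Q. and P. C. B. Phillips (2012). A specification test for nonlinear nonstationary models. *Ann. Statist.* 40, 727–758.

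Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1, 514–517.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* 57, 135–143.
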